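\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Demand Private Coded Caching for Buffers of up to One File: Asymptotic Optimality for Large Libraries under Linear Placement or Linear Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server with $N$ files serves $K\ge2$ users with caches of size $M$. No user may learn anything about the other demands, even if it knows the library. Namboodiri and Rajan showed that the optimal rate is $N(1-M)$ for $M\le\frac1{K(N-1)+1}$. We study the excess of the rate over $N(1-M)$ on the whole interval $0\le M\le1$. For $N>K$ we construct linear schemes with excess at most $Q(M)=M\,((K+1)M-1)^+$. Conversely, every scheme whose placement or delivery is linear, with coefficients chosen by a seed of negligible size, has excess at least $Q(M)-O(K^2/\sqrt N)$. This determines the trade-off of such schemes as $N\to\infty$ with $K$ fixed. For unrestricted schemes and $N\ge3K/2$, the optimal excess lies between $Q(M)/2$ and $Q(M)$. For two users we also find the unrestricted optimum exactly on a new interval.
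\end{abstract}

\section{Introduction}

Coded caching \cite{MN} lets one broadcast serve several users, each of which removes interference with the help of its cache. The decoding instructions usually disclose who asked for what. Schemes that hide the demands were given in \cite{WC,Kam,GRK,YT}, and a connection with private information retrieval (PIR) was developed in \cite{Gho}.

For general numbers of users and files, the optimal private rate is known only near the ends of the memory range. Namboodiri and Rajan \cite{NR} found it for $M\le\frac1{K(N-1)+1}$. Under a weaker privacy condition and for $N\le K$, Lu \textit{et al.} \cite{Lu} reached $M=\frac1{K+1}$, and $M=\frac{N}{(K+1)(N-1)}$ when also $K\le2N-2$. Large caches are treated by Xu \textit{et al.} \cite{Xu}. These small-cache intervals all have length $O(1/K)$.

We work in the model of \cite{NR} and consider all $M\in[0,1]$. We show that the rate
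$$N(1-M)+M\,((K+1)M-1)^+$$
is achievable when $N>K$. Among the schemes with linear placement or linear delivery (Definition~\ref{def}), it is optimal up to an additive $O(K^2/\sqrt N)$. Among all schemes, its second term is optimal within a factor of two when $N\ge3K/2$.

\section{Preliminaries}

Throughout, $K,N\ge2$, $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and
$$L=K+1,\qquad \kappa=K/L,\qquad Q(M)=M(LM-1)^+ .$$
The files $\W=(W_1,\dots,W_N)$ are independent and uniform on $\F_p^F$ for a fixed prime $p$; the case $p=2$ gives files of $F$ bits. Entropies are normalized so that $H(W_n)=1$. The demands $\dd=(d_1,\dots,d_K)$ are uniform on $[N]^K$. The server has finite private randomness $P$, and $\W,\dd,P$ are independent.

A code with memory $M$ and rate $R$ consists of caches $\Z=(Z_1,\dots,Z_K)$, computed from $(\W,P)$, and a broadcast $X^{\dd}$, computed from $(\W,P,\dd)$. Each cache takes at most $p^{MF}$ values and the broadcast at most $p^{RF}$ values. As in \cite{NR}, for every $k$ we require
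\begin{align}
H(W_{d_k}\mid Z_k,d_k,X^{\dd})&=0,\label{dec}\\
I\big((d_j)_{j\ne k};\,d_k,Z_k,X^{\dd}\mid\W\big)&=0.\label{priv}
\end{align}
A pair $(M,R)$ is achievable if it is the limit of the memory-rate pairs of a sequence of codes with $F\to\infty$. Such a sequence is called a scheme. The least achievable rate is $R^{p*}_{K,N}(M)$. We call $R-N(1-M)$ the \emph{excess}.

From now on $\dd$ denotes a fixed demand vector. Condition \eqref{priv} says that the law of $(\W,Z_k,X^{\dd})$ depends on $\dd$ only through $d_k$. Since $K\ge2$, the law of $(\W,X^{\dd})$ does not depend on $\dd$ at all. We drop the superscript when it is irrelevant or clear.

\begin{defn}[\textbf{Semilinear Scheme}]\label{def}
Let $P=(\Theta,U)$, where the key $U$ is a uniform vector over $\F_p$ of any length, independent of the seed $\Theta$.
\begin{itemize}
\item The \emph{placement is linear} if, for each value of $\Theta$, the caches are affine functions of $(\W,U)$.
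\item The \emph{delivery is linear} if $X^{\dd}=(J,f_J(\W,U))$, where the header $J$ is a function of $(\Theta,\dd)$ and each $f_j$ is affine.
\end{itemize}
A scheme is \emph{semilinear} if the normalized entropy $H(\Theta)$ tends to $0$ and each of its codes has at least one of these two properties. The other phase is unrestricted. The least rate of a semilinear scheme is $R^{\rm sl}_{K,N}(M)$.
\end{defn}

The following three results are the closest to ours.

\begin{thm}[Theorem 4 in \cite{NR}]\label{old}
$R^{p*}_{K,N}(M)=N(1-M)$ for $0\le M\le\frac1{K(N-1)+1}$.
\end{thm}

\begin{thm}[Theorems 2 and 4 and Remark 4 in \cite{Lu}]\label{lu}
Suppose that the conditioning on $\W$ is removed from \eqref{priv}. Then $\big(\frac1L,\frac{KN}L\big)$ and $\big(\frac N{L(N-1)},\frac{KN-1}L\big)$ are achievable. The segment from $(0,N)$ to the first pair is optimal if $N\le K$. The segment between the two pairs is optimal if $N\le K\le2N-2$.
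\end{thm}

\begin{thm}[\cite{YT}]\label{yt}
If privacy given $\W$ is required against every set of colluding users, then
$$R\ge l+\frac{\min\{l+1,K\}(N-l)}{N-l+\min\{l+1,K\}}-lM\qquad(l\in[N]).$$
\end{thm}

The conditioning on $\W$ matters when $N>K$: without it, rate $K$ is achievable with no cache \cite{GRK}. Our contributions, all under \eqref{priv}, are the following.
\begin{itemize}
\item We give a family of linear schemes with excess at most $Q(M)$ on $[0,1]$ when $N>K$ (Lemmas~\ref{scheme} and \ref{curve}).
\item We give a converse for all schemes. It yields excess at least $Q(M)/2$ on $[0,1]$ when $N\ge3K/2$, and it is tight on several intervals (Lemma~\ref{general}).
\item We give a converse for semilinear schemes that matches $Q(M)$ on $[0,1]$ up to $O(K^2/\sqrt N)$ (Lemma~\ref{semi}).
\end{itemize}
Section~\ref{results} proves these lemmas and combines them in Theorem~\ref{main}. Section~\ref{examples} gives examples.

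\section{Main Results}\label{results}

Our users cache sums indexed by sets of files, as in the non-private scheme of G\'omez-Vilardeb\'o \cite{GV}. Geometric multiplicities for such sums come from PIR \cite{SJ}, and omitting the short sums is an idea from PIR with asymmetric traffic \cite{BU}. Layers and random changes of basis are also used for large caches in \cite{Xu}. The point of the construction below is that a single list of mixed symbols serves all $K$ users, whatever their demands.

\begin{lem}\label{scheme}
Let $a_0=0$ and let $a_1,\dots,a_N$ be nonnegative integers, not all zero, with
\begin{equation}\label{cover}
K(a_j+a_{j+1})\ge a_{j-1}+a_j\qquad(1\le j\le N-1).
\end{equation}
Put
$$m=\sum_{j=1}^N a_j\binom Nj,\qquad z=\sum_{j=1}^N a_j\binom{N-1}{j-1},\qquad e=\sum_{j=1}^N a_j\binom N{j+1}.$$
Then memory $M=m/(Lz)$ and excess $e/(Lz)$ are achievable with linear placement and linear delivery.
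\end{lem}

\begin{proof}
Let $\cA$ be a list in which each nonempty $A\subseteq[N]$ occurs $a_{|A|}$ times. Let $\cB$ be a list in which each nonempty $B\subseteq[N]$ occurs $a_{|B|-1}$ times. Let $\cA_n$ and $\cB_n$ consist of the members containing $n$. Then $|\cA|=m$, $|\cA_n|=z$ and $|\cB|=e$. The map $A\mapsto A\cup\{n\}$ gives a bijection from $\cA\setminus\cA_n$ to $\cB_n$, so $|\cB_n|=m-z$.

For $d\ne n$, group the members of $\cA_n$ and $\cB_n$ by their intersection with $[N]\setminus\{d\}$. If this intersection has size $j$, the group has $a_j+a_{j+1}$ members from $\cA_n$ and $a_{j-1}+a_j$ members from $\cB_n$. Summing \eqref{cover} over the groups gives $Kz\ge m-z$, that is, $Lz\ge m$.

We work over a large extension $\F_q$ of $\F_p$, and regard $\F_q^{\cA_n}\subseteq\F_q^{\cA}$ and $\F_q^{\cB_n}\subseteq\F_q^{\cB}$ as coordinate subspaces. We describe the code for files of $Lz$ symbols. Longer files are cut into blocks of this size, and all blocks use the same matrices.

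\smallskip\noindent\textit{A. Placement Phase.}
The server draws independent uniform invertible $Lz\times Lz$ matrices $T_1,\dots,T_N$. It writes $T_nW_n=(w_{n,0},\dots,w_{n,K})$ with $w_{n,k}\in\F_q^{\cA_n}$. User $k$ stores
$$Z_k=\sum_{n=1}^N w_{n,k}\in\F_q^{\cA}.$$

\smallskip\noindent\textit{B. Delivery Phase.}
We use three families of fixed public matrices:
\begin{itemize}
\item $\Pi_{k,d}\in\F_q^{\cA\times\cB}$ for $k\in[K]$ and $d\in[N]$, whose $(A,B)$ entry is zero unless $B\setminus\{d\}\subseteq A$;
\item $\Lambda_{k,n}\in\F_q^{\cA_n\times\cB_n}$ for $k\in[K]$ and $n\in[N]$;
\item $\Delta_{n,k}\in\F_q^{\cA_n\times[Lz-m]}$ for $n\in[N]$ and $0\le k\le K$.
\end{itemize}
For $n\ne d$, the matrix $\Pi_{k,d}$ maps $\F_q^{\cB_n}$ into $\F_q^{\cA_n}$. Hence the equations
\begin{equation}\label{system}
w_{n,k}=\Delta_{n,k}h_n+
\begin{cases}
v_n,&k=0,\\
\Pi_{k,d_k}y_n,&k\ge1,\ d_k\ne n,\\
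\Lambda_{k,n}y_n+v_n,&k\ge1,\ d_k=n,
\end{cases}
\end{equation}
form a square system in the unknowns $y_n\in\F_q^{\cB_n}$, $v_n\in\F_q^{\cA_n}$ and $h_n\in\F_q^{Lz-m}$. Call its matrix $\Omega_n(\dd)$. Let $\Pi^\circ_{k,d}$ be the square submatrix of $\Pi_{k,d}$ with rows $\cA\setminus\cA_d$ and columns $\cB_d$.

We claim that all the $\Omega_n(\dd)$ and $\Pi^\circ_{k,d}$ can be made invertible at once. Treat the unrestricted entries as distinct indeterminates. It suffices to show that each determinant is a nonzero polynomial, since their product is then nonzero at some point over a large $\F_q$. For $\Pi^\circ_{k,d}$, the bijection $A\mapsto A\cup\{d\}$ supplies a monomial of the determinant.

For $\Omega_n(\dd)$, consider the coefficients of $y_n$ in the blocks $k=1,\dots,K$. Join a row to a column if their entry is an indeterminate. Any set $\mathcal S$ of columns has at least $|\mathcal S|/K$ neighbours in each block. If $d_k\ne n$, this follows from \eqref{cover}, because within each of the groups above (with $d=d_k$) every row is joined to every column. If $d_k=n$, the block is full and $z\ge(m-z)/K$. By Hall's theorem the columns can be matched to distinct rows, so they are linearly independent. In block $0$ the coefficient of $v_n$ is the identity and that of $y_n$ is zero, so the $m$ columns for $(y_n,v_n)$ are independent. The remaining columns consist of fresh indeterminates. This proves the claim.

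The server puts $S_n=\Omega_n(\dd)^{-1}T_n$, so that $(y_n,v_n,h_n)=S_nW_n$. It sends
$$X^{\dd}=\Big(S_1,\dots,S_N;\ h_1,\dots,h_N;\ \sum_{n=1}^Ny_n\Big).$$

\smallskip\noindent\textit{C. Decodability.}
Let $d=d_k$. By \eqref{system}, user $k$ can compute
$$Z_k-\sum_n\Delta_{n,k}h_n-\Pi_{k,d}\sum_ny_n=v_d+\Lambda_{k,d}y_d-\Pi_{k,d}y_d .$$
The coordinates outside $\cA_d$ equal $-\Pi^\circ_{k,d}y_d$ and give $y_d$. The other coordinates then give $v_d$. With $h_d$ and $S_d$, the user obtains $W_d$.

\smallskip\noindent\textit{D. Privacy.}
For every $\dd$, the matrices $S=(S_1,\dots,S_N)$ are independent, uniform among invertible matrices, and independent of $\W$. The broadcast is a fixed function of $(S,\W)$. By \eqref{system}, $Z_k$ is a fixed function of $(S,\W,d_k)$. This proves \eqref{priv}.

\smallskip\noindent\textit{E. Rate Calculation.}
For each block of $Lz$ symbols, a cache holds $m$ symbols and the server sends $N(Lz-m)+e$ symbols. The sizes of the seed $(T_n)$ and of the header $S$ do not grow with $F$.
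\end{proof}

\begin{lem}\label{curve}
Let $\pi_j=\binom NjK^{N-j}$. For each $g\in[N]$, the pair
$$M_g=\frac{N\sum_{j\ge g}\pi_j}{L\sum_{j\ge g}j\pi_j},\qquad R_g=KM_g+N\Big(1-\frac1g\Big)(1-M_g)$$
is achievable. Excess at most $Q(M)$ is achievable for $0\le M\le1-\kappa^N$, and for all $M\in[0,1]$ if $N>K$. Both phases of these schemes are linear.
\end{lem}

\begin{proof}
Take $a_j=K^{N-j}$ for $j\ge g$ and $a_j=0$ otherwise. Then $Ka_j\ge a_{j-1}$ for all $j\in[N]$, which implies \eqref{cover}. We have $m=\sum_{j\ge g}\pi_j$, $Nz=\sum_{j\ge g}j\pi_j$ and $e=K\sum_{j>g}\pi_j$. Using $(N-j)\pi_j=K(j+1)\pi_{j+1}$, we get
\begin{equation}\label{ids}
Km-e=K\pi_g,\qquad N(Lz-m)=Kg\pi_g .
\end{equation}
These identities give $(M_g,R_g)$. In particular, $M_N=1/L$ with excess $0$, and $M_1=1-\kappa^N$.

Next, mix the sequences for $g$ and $g+1$ with rational weights $t$ and $1-t$. The mixture satisfies \eqref{cover}, and clearing denominators does not change its memory or rate. Before clearing them, \eqref{ids} gives
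$$\frac{N(Lz-m)}{Km-e}=g+\frac{(1-t)\pi_{g+1}}{t\pi_g+(1-t)\pi_{g+1}}\le g+\frac{m-t\pi_g}{m}\le\frac{Nz}m .$$
The first inequality uses $(1-t)\pi_{g+1}\le m-t\pi_g$. The second holds because $Nz/m$ is the mean of $j$ under the weights $a_j\binom Nj$, which put mass $t\pi_g$ at $g$ and the rest above $g$. Therefore
$$\frac e{Lz}\le KM-LM(1-M)=Q(M).$$
Taking limits covers $[1/L,1-\kappa^N]$. Memory sharing with $(0,N)$ covers $[0,1/L]$. Finally, if $N\ge L$ and $M_1\le M\le1$, then
$$R_1=KM_1\le KM+(N-LM)(1-M)=N(1-M)+Q(M).\qedhere$$
\end{proof}

The first converse holds for all schemes. It reveals one file at a time, as in PIR converses \cite{SJ,BU}. Its case $r=1$ appears in \cite[Theorem 3]{Lu} for $N\le K\le2N-2$, and in Theorem~\ref{yt} for colluding users and $N\ge K$.

\begin{lem}\label{general}
For every integer $0\le r\le N-1$,
$$R^{p*}_{K,N}(M)\ge N(1-M)+\min\Big\{1,\frac{2(N-r)}K\Big\}\sum_{i=1}^r(\kappa^i-1+M).$$
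\end{lem}

\begin{proof}
Fix a code. Write $H_i(\cdot)=H(\cdot\mid W_{i+1},\dots,W_N)$ and $x_i=H_i(X)$. If $d_k=n$, decodability gives
\begin{equation}\label{step}
x_n+M\ge H_n(X^{\dd},Z_k)=1+x_{n-1}+H_{n-1}(Z_k\mid X^{\dd}).
\end{equation}
Summing over $n\le r$ and over $n>r$ shows that
$$\alpha=x_r-r(1-M)\quad\text{and}\quad\beta=R-x_r-(N-r)(1-M)$$
are nonnegative. Their sum is the excess. Since $H_{n-1}\ge H_r$ for $n>r$, the second summation also gives, for each $k$, a file $n_k>r$ with
\begin{equation}\label{slack}
H_r(Z_k\mid X^{\dd})\le\frac{\beta}{N-r}\quad\text{whenever }d_k=n_k .
\end{equation}
Here we used that, by privacy, the left side depends on $\dd$ only through $d_k$.

For an integer $s$, let $\dd(s)$ be the demand in which user $k$ requests $s+1-k$ if this number lies in $[r]$, and $n_k$ otherwise. For $0\le i\le r$ and $0\le j\le K$, put
$$b_{i,j}=H_i(X^{\dd(i+j)},Z_1,\dots,Z_j),\qquad \bar b_i=\frac1L\sum_{j=0}^Kb_{i,j}.$$
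If $i\ge1$ and $j<K$, user $j+1$ requests file $i$ in $\dd(i+j)$. Hence
$$b_{i,j}+H_i(Z_{j+1}\mid Z_1,\dots,Z_j)\ge1+b_{i-1,j+1}.$$
Sum over $j<K$ and use $H_i(\Z)\le b_{i,K}$. Since $b_{i-1,0}=x_{i-1}$ is the smallest of the $b_{i-1,j}$, we get
$$L\bar b_i\ge K+\sum_{j=1}^Kb_{i-1,j}\ge K(1+\bar b_{i-1}).$$
Thus $\bar b_r\ge\kappa+\dots+\kappa^r$. In $\dd(r+j)$ each user $k\le j$ requests $n_k$, so \eqref{slack} gives $b_{r,j}\le x_r+j\beta/(N-r)$. Averaging over $j$ yields
$$\alpha+\frac K{2(N-r)}\,\beta\ge\sum_{i=1}^r(\kappa^i-1+M).$$
The lemma follows because $\alpha,\beta\ge0$.
\end{proof}

For the sharper converse we need a known fact: Brascamp--Lieb inequalities on finite groups are extremized by subgroups \cite{Chr,BJ}. We include an entropy version of the convolution argument used in \cite{BJ}. For a vector space $C$ over $\F_p$, write $\|C\|=(\dim C)/F$.

\begin{lem}\label{BL}
Let $C$ be a subspace of a product of $N$ finite vector spaces over $\F_p$, and let $\gamma\ge0$. Every random vector $\xi=(\xi_1,\dots,\xi_N)$ supported on a coset of $C$ satisfies
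$$H(\xi)-\gamma\sum_nH(\xi_n)\le\max_{D}\Big(\|D\|-\gamma\sum_n\|D_n\|\Big),$$
where $D$ runs over the subspaces of $C$ and $D_n$ is the $n$th projection of $D$.
\end{lem}

\begin{proof}
Translate the coset to $C$, and call the left side $\Gamma(\xi)$. Among the maximizers of $\Gamma$, choose $\xi$ of largest entropy, and let $\xi'$ be an independent copy. Then
$$H(\xi+\xi')+H(\xi\mid\xi+\xi')=2H(\xi),\qquad H(\xi_n+\xi_n')+H(\xi_n\mid\xi+\xi')\le2H(\xi_n).$$
So $\Gamma(\xi+\xi')$ plus the average of $\Gamma$ over the conditional laws of $\xi$ given $\xi+\xi'$ is at least $2\Gamma(\xi)$. Hence $\xi+\xi'$ is also a maximizer, and $H(\xi+\xi')\le H(\xi)=H(\xi+\xi'\mid\xi')$. Thus $\xi+\xi'$ is independent of $\xi'$. The law of $\xi$ is therefore invariant under translation by differences of points of its support. It is uniform on a coset of the subspace that these differences generate.
\end{proof}

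\begin{lem}\label{semi}
There is an absolute constant $c_0$ such that, for $0\le M\le1$,
$$R^{\rm sl}_{K,N}(M)\ge N(1-M)+Q(M)-c_0K^2/\sqrt N .$$
\end{lem}

The proof compares two optimization problems. The first reveals linear forms of individual files, at a price per dimension, in order to learn about the caches. Varying such a price is the method of principal partitions of submodular functions \cite{Fuj}. The second reveals information, at a slightly lower price, in order to remove the dependence that the broadcast creates among the files. We show that a solution of the second problem nearly determines a solution of the first.

\begin{proof}
The excess is nonnegative by Lemma~\ref{general}, and $Q\le K$. Taking $c_0\ge2$, we may assume that $N\ge4K^2$, that the scheme has limiting memory $\mu\in[1/L,1]$, and that its limiting excess is below $K$. Consider a code far enough along the sequence, with memory $M$, excess $\varepsilon\le K$ and $\eta:=H(\Theta)\le1/N$. Put $\rho=K^2/\sqrt N$, so that $\rho<2L<N$. All implied constants below are absolute.

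\smallskip\noindent\textit{Step 1: Test demands.}
Let $\sigma_n=M-H(W_n\mid X)$ and $\tau=\sum_nH(W_n\mid X)-H(\W\mid X)\ge0$. If $d_k=n$, decodability gives $0\le H(Z_k\mid X,W_n)\le\sigma_n$. From $R\ge H(X)=N-H(\W\mid X)+H(X\mid\W)$ we obtain
\begin{equation}\label{budget}
\varepsilon\ge\sum_n\sigma_n+\tau+H(X\mid\W).
\end{equation}

A \emph{test} is a triple $(k,a,b)$ with $k\in[K]$ and distinct $a,b\in[N]$. In this test, user $k$ requests $a$ and all other users request $b$. We write $\E$ for the average over a uniform test and, where relevant, over the seed. Put $\delta=\sigma_a+(K-1)\sigma_b$. Then
\begin{equation}\label{delta}
H(\Z\mid X,W_a,W_b)\le\delta,\qquad\E\sigma_a\le K/N,\qquad\E\delta\le K^2/N .
\end{equation}
Write $Z_{<k}=(Z_1,\dots,Z_{k-1})$. We have $H(Z_{<k}\mid X,W_b)\le\delta$, and $(X,Z_k)$ determines $W_a$. So every random variable $T$ satisfies
\begin{equation}\label{test}
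H(W_a\mid X,W_b,T)\le\delta+H(Z_k\mid Z_{<k},T).
\end{equation}

Take $T=\Theta$. The left side is at least $M-\sigma_a-I(W_a;W_b\mid X)-\eta$, and $\sum_{a\ne b}I(W_a;W_b\mid X)\le\tau\le K$ for each $b$. Averaging gives $H(\Z\mid\Theta)\ge KM-O(K^3/N)$. Also, $H(\Z\mid\W,\Theta)\le H(X\mid\W)+\E\delta$ by \eqref{delta}. With $I_0=I(\W;\Z\mid\Theta)$, we conclude that
\begin{equation}\label{mass}
I_0+H(X\mid\W)\ge KM-O(\rho).
\end{equation}

\smallskip\noindent\textit{Step 2: The optimization for the caches.}
A \emph{probe} is a tuple $G=(G_1,\dots,G_N)$, where $G_n$ is a space of linear forms in $W_n$. Write $G_nW_n$ for the values of these forms, $G\W=(G_nW_n)_n$, and $\|G\|=\sum_n\|G_n\|$. Sums and intersections of probes are taken componentwise.

At a fixed value of the seed, let
$$\iota(G)=I(G\W;\Z)=\|G\|-H(G\W\mid\Z).$$
This function is supermodular, because dimension is modular and entropy is submodular. For $t\ge0$, let $G^t$ maximize $\iota(G)-t\|G\|/N$. The probe $G^t$ depends on the seed but not on the demands. Put
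$$I(t)=\E\,\iota(G^t),\qquad s(t)=\E\|G^t\|/N,\qquad\phi(t)=I(t)-ts(t).$$
The function $\phi$ is convex and piecewise linear, with derivative $-s(t)$ away from its finitely many breakpoints $t_i>0$. It satisfies $\phi(0)=I_0$ and vanishes for $t\ge N$. Hence $\phi(t)=\sum_i\nu_i(1-t/t_i)^+$ with $\nu_i\ge0$. Away from the breakpoints,
\begin{equation}\label{atoms}
s(t)=\sum_{t_i>t}\frac{\nu_i}{t_i},\qquad I(t)=\sum_{t_i>t}\nu_i,\qquad\text{and}\quad\sum_i\nu_i=I_0 .
\end{equation}

\smallskip\noindent\textit{Step 3: The optimization for the broadcast.}
For $0\le t\le N$, let
$$\psi(t)=\max_V\Big[\Big(1-\frac tN\Big)\sum_nI(W_n;V\mid X)-I(\W;V\mid X)\Big],$$
where $V$ is the output of any finite channel with input $(\W,X)$. The maximum is attained, by Carath\'eodory's theorem and compactness. Choose a maximizer $V^t$ and use the same channel in every test. By privacy, the law of $(\W,X,V^t)$ is then the same in every test.

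Let $y(t)=\frac1N\sum_nI(W_n;V^t\mid X)\in[0,1]$. The function $\psi$ is convex and nonnegative, $-y(t)$ is a subgradient at $t$, and $\psi(0)\le\tau$. Therefore
\begin{equation}\label{area}
\int_0^Ny(t)\,dt\le\tau .
\end{equation}

If the delivery is linear, we choose $V^t$ as follows. Given $X$, the library is uniform on a coset of a subspace $C$ that depends only on $J$. Up to a constant, the objective is
$$H(\W\mid X,V)-(1-t/N)\sum_nH(W_n\mid X,V).$$
Let $D\subseteq C$ attain the maximum in Lemma~\ref{BL} with $\gamma=1-t/N$, and let $E_n$ be the annihilator of $D_n$. Given $(X,E\W)$, the library is uniform on a coset of $C\cap\prod_nD_n$. This space contains $D$ and has the same projections. By Lemma~\ref{BL}, $V^t=E\W$ is therefore a maximizer. Conditioning on $\Theta$ as well does not change this conditional law. So, at each value of the seed and for every probe $G$,
\begin{equation}\label{local}
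H(G_nW_n\mid X,V^t)=\|G_n\|-\|G_n\cap E_n\| .
\end{equation}

\smallskip\noindent\textit{Step 4: The use of linearity.}
Fix a test and $t\in[\rho,2L]$. Put
$$G=G^t,\qquad V=V^{t-\rho},\qquad Y=(X,V,\Theta),\qquad\Sigma=\sum_{n\ne a,b}H(G_nW_n\mid Y).$$
We claim that
\begin{equation}\label{key}
H(G\W\mid Y,W_a,W_b,\Z)\le(1-t/N)\,\Sigma .
\end{equation}
It is enough to prove this at each value of the seed.

Suppose that the placement is linear. Given $\Z$, the vector $G\W$ is uniform on a coset of a fixed subspace $C$. For a subspace $D\subseteq C$, let $G_n'\subseteq G_n$ consist of the forms that vanish on $D_n$. Then $\|G\|-\|G'\|=\sum_n\|D_n\|$ and $H(G'\W\mid\Z)\le\|C\|-\|D\|$. By the optimality of $G$,
$$\frac tN\sum_n\|D_n\|\le\iota(G)-\iota(G')\le\sum_n\|D_n\|-\|D\| .$$
Thus the maximum in Lemma~\ref{BL} is zero for $\gamma=1-t/N$. Apply that lemma to the conditional laws of $G\W$ given $(Y,W_a,W_b,\Z)$. The terms $n=a,b$ vanish, and dropping conditioning in the other terms gives \eqref{key}.

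Suppose instead that the delivery is linear, so that $V=E\W$. Let $E'$ be $E$ with its components $a$ and $b$ replaced by the spaces of all forms. By \eqref{local}, $\Sigma=\|G\|-\|G\cap E'\|=H(G\W\mid E'\W)$. Supermodularity and the optimality of $G$ give
$$I(G\W;\Z\mid E'\W)=\iota(G+E')-\iota(E')\ge\iota(G)-\iota(G\cap E')\ge\frac tN\,\Sigma .$$
Hence $H(G\W\mid E'\W,\Z)\le(1-t/N)\Sigma$. Since $(Y,W_a,W_b)$ determines $E'\W$, we again have \eqref{key}.

\smallskip\noindent\textit{Step 5: Two lower bounds on $y$.}
Let $\lambda=(t-\rho)/N\le2L/N$ and $u_n=H(W_n\mid Y)$. Adjoining $V'=(\Theta,W_a,W_b,G\W)$ to $V$ cannot increase the objective of Step 3. So $(1-\lambda)\sum_nI(W_n;V'\mid X,V)\le I(\W;V'\mid X,V)$, and therefore
\begin{equation}\label{stable}
(1-\lambda)(u_a+u_b+\Sigma)-\eta\le H(W_a,W_b,G\W\mid Y).
\end{equation}
By \eqref{delta} and \eqref{key}, the right side is at most $u_a+u_b+(1-t/N)\Sigma+\delta$. Thus $\rho\Sigma/N\le2\lambda+\delta+\eta$, and
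\begin{equation}\label{small}
\E\Sigma=O(K^2/\rho)=O(\sqrt N).
\end{equation}

For each $n$ we have $H(W_n\mid X,V)\le\eta+H(G_nW_n\mid Y)+1-\E\|G_n\|$. The mean of the left side over $n$ is $M-\E\sigma_a-y(t-\rho)$. The mean of the right side is at most $\eta+(\Sigma+2)/N+1-s(t)$. By \eqref{delta} and \eqref{small},
\begin{equation}\label{one}
y(t-\rho)\ge s(t)-(1-M)-O(K/\sqrt N).
\end{equation}

Now put $T=(\Theta,(G_nW_n)_{n\ne a})$. The right side of \eqref{stable} is also at most $u_b+\Sigma+H(W_a\mid X,W_b,T)$. Using \eqref{test} and $u_a\ge H(W_a\mid X,V)-\eta$, we obtain
$$H(W_a\mid X,V)\le H(Z_k\mid Z_{<k},T)+\delta+\lambda(2+\Sigma)+2\eta .$$
For fixed $a$, the variable $T$ does not depend on $k$, and
$$\sum_kH(Z_k\mid Z_{<k},T)=H(\Z\mid T)\le KM-I(t)+H(G_aW_a\mid\Theta).$$
The last term has mean $s(t)$ over $a$. Averaging over the tests and using \eqref{delta} and \eqref{small} gives
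\begin{equation}\label{two}
y(t-\rho)\ge\frac{I(t)-s(t)}K-O(K/\sqrt N).
\end{equation}

\smallskip\noindent\textit{Step 6: Integration.}
Let $t_*=L\mu^2\le L$. Define $\omega(t)=s(t)-(1-M)$ for $t<t_*$, and $\omega(t)=(I(t)-s(t))/K$ for $t\ge t_*$. Note that $\omega\le M\le1+\E\sigma_a\le2$, so $\int_0^\rho\omega\le2\rho$. By \eqref{area}, \eqref{one}, \eqref{two} and \eqref{atoms},
$$\tau\ge\int_0^{2L}\omega(t)\,dt-O(\rho)=\sum_i\nu_iw(t_i)-t_*(1-M)-O(\rho),$$
where
$$w(x)=\min\Big\{1,\frac{t_*}x\Big\}+\frac1K\Big(1-\frac1x\Big)\big(\min\{x,2L\}-t_*\big)^+ .$$
Put $w_0=1-L(1-\mu)^2/K$, which lies in $[0,1]$ because $\mu\ge1/L$. We check that $w(x)\ge w_0$ for all $x>0$. If $x\le t_*$, then $w(x)=1$. If $x\ge2L$, then $w(x)\ge(L-\frac12)/K\ge1$. In between,
$$Kw(x)=\frac{Lt_*}x+x-1-t_*\ge2L\mu-1-L\mu^2=Kw_0 .$$
So $\sum_i\nu_iw(t_i)\ge w_0I_0$. Now \eqref{budget} and \eqref{mass} give
$$\varepsilon\ge\tau+H(X\mid\W)\ge w_0KM-L\mu^2(1-M)-O(\rho).$$
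Along the scheme $M\to\mu$, and the first two terms on the right tend to $K\mu-L\mu(1-\mu)=Q(\mu)$.
\end{proof}

\begin{thm}\label{main}
Let $K,N\ge2$ and $0\le M\le1$, and impose \eqref{dec} and \eqref{priv}.
\begin{enumerate}
\item[(a)] If $N>K$, then, with an absolute constant $c_0$,
$$Q(M)-\frac{c_0K^2}{\sqrt N}\le R^{\rm sl}_{K,N}(M)-N(1-M)\le Q(M).$$
In particular, for fixed $K$ and $N\to\infty$, uniformly in $M$,
$$R^{\rm sl}_{K,N}(M)=N(1-M)+M\,((K+1)M-1)^++o(1).$$
\item[(b)] If $N\ge3K/2$, then $\frac12Q(M)\le R^{p*}_{K,N}(M)-N(1-M)\le Q(M)$.
\item[(c)] $R^{p*}_{K,N}(M)=N(1-M)$ if and only if $M\le\frac1{K+1}$. If $K\le2N-2$, then
$$R^{p*}_{K,N}(M)=N-\frac1{K+1}-(N-1)M\quad\text{for }\frac1{K+1}\le M\le\frac N{(K+1)(N-1)}.$$
\item[(d)] $R^{p*}_{2,N}(M)=3\big(1-(2/3)^N\big)-M$ whenever $M=1-\big(2^N+c(-1)^N\big)/3^N$ with $-1\le c\le2$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Combine Lemmas~\ref{curve} and \ref{semi}.

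(b) The upper bound is Lemma~\ref{curve}. For the lower bound, use Lemma~\ref{general} with $r=\min\{\lfloor LM\rfloor,K\}$. Then $2(N-r)\ge K$ and $r\le LM\le r+1$. If $r=0$, then $Q(M)=0$ and we are done. Otherwise $\kappa^i\ge1-i/L$ shows that the excess is at least
$$rM-\frac{r(r+1)}{2L}=\frac{Q(M)}2+\frac{(LM-r)(r+1-LM)}{2L}\ge\frac{Q(M)}2 .$$

(c) Lemma~\ref{curve} and the case $r=0$ of Lemma~\ref{general} show that the optimal excess is zero for $M\le1/L$. The case $r=1$ shows that it is positive for $M>1/L$, and at least $M-1/L$ if $K\le2N-2$. In Lemma~\ref{scheme}, take $a_{N-1}=1$ and all other $a_j=0$. Then $(m,z,e)=(N,N-1,1)$, so excess $M-1/L$ is achieved at $M=\frac N{L(N-1)}$. Memory sharing gives the segment.

(d) For $K=2$ and $r=N-1$, Lemma~\ref{general} reads $M+R\ge3(1-(2/3)^N)$. For $c\in\{-1,2\}$, take $a_j=2^{N-j}+c(-1)^{N-j}\ge0$ for $j\in[N]$. Condition \eqref{cover} is immediate for $j=1$ and holds with equality for $j\ge2$. With $c'=c(-1)^N$, the binomial theorem gives
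$$Lz=3^N,\qquad m=3^N-2^N-c',\qquad N(Lz-m)+e=2(3^N-2^N)+c'.$$
Both pairs meet the lower bound, and so does the segment between them.
\end{proof}

\begin{rem}
Part (c) is close to earlier work. Its corner points are those of Theorem~\ref{lu}. Its converse was known for $N\le K$ \cite{Lu}, and for $N>K$ with colluding users \cite{YT}. We include it to have both directions under \eqref{priv}. For $N=2$, part (d) is also known \cite{GRK}. The main new statements are (a), (b), and (d) for $N\ge3$.
\end{rem}

\begin{rem}
The privacy proof of Lemma~\ref{scheme} applies to any set of users at once, while the converses use only \eqref{priv}. Theorem~\ref{main} therefore also holds in the colluding model of \cite{YT}.
\end{rem}

\subsection{Performance Comparison}

\begin{itemize}
\item For fixed $K$, the interval of Theorem~\ref{old} shrinks to the point $0$ as $N\to\infty$. Parts (a) and (b) of Theorem~\ref{main} cover all of $[0,1]$.
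\item For $N>K$, the privacy key scheme of \cite{YT} achieves $(1,K)$. Memory sharing between this pair and those of Theorem~\ref{lu} has excess tending to $LM-1$ for $M\ge1/L$ as $N\to\infty$. Our excess is at most $M$ times this value.
\item With $l=N-r$, the lower bound on the excess in Theorem~\ref{yt} is at most $\frac{Kr}{K+r}-r(1-M)$. For $r\le N-K/2$, Lemma~\ref{general} gives $K(1-\kappa^r)-r(1-M)$ without assuming collusion. This is strictly larger for $r\ge2$, because $(1+1/K)^r>1+r/K$.
\item Our schemes need a large field, and their subpacketization $Lz$ can be exponential in $N$. The scheme of \cite{NR} uses only $K(N-1)+1$ subfiles.
\end{itemize}

\section{Examples}\label{examples}

\subsection{Example 1 ($N=3$, $K=2$)}
Take $(a_1,a_2,a_3)=(1,1,0)$. Then $\cA=(1,2,3,12,13,23)$ and $\cB=(12,13,23,123)$, and each file has $9$ symbols. A user caches one coded symbol of each file and one sum for each pair of files, so $M=2/3$. The server sends three coded symbols of each file and the four sums indexed by $\cB$, so $R=13/9$.

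A user requesting $W_1$ cancels the other two files from its cache. Its coordinates $2,3,23$ then give the three symbols of $y_1$, and its coordinates $1,12,13$ give the three symbols of $v_1$. The three symbols of $h_1$ are received directly.

The choice $(2,0,1)$ gives the pair $(7/9,4/3)$. By Theorem~\ref{main}(c) and (d),
$$R^{p*}_{2,3}(M)=\begin{cases}3-3M,&0\le M\le1/3,\\ 8/3-2M,&1/3\le M\le1/2,\\ 19/9-M,&2/3\le M\le7/9.\end{cases}$$
Theorem~\ref{old} covers $M\le1/5$.

\subsection{Example 2 ($K=9$, $M=1/2$, $N\to\infty$)}
The table lists the limiting values of the bounds on $R-N/2$.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Achievable by memory sharing between \cite{Lu} and \cite{YT} & $4$\\
Achievable by Lemma~\ref{curve} & $2$\\
\hline
Lower bound for semilinear schemes, Lemma~\ref{semi} & $2$\\
Lower bound for all schemes, Lemma~\ref{general} with $r=6$ & $1.217\ldots$\\
Lower bound for colluding users, Theorem~\ref{yt} & $0.769\ldots$\\
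\hline
\end{tabular}
\end{center}

\section{Future Work}
We found the trade-off of semilinear schemes on $[0,1]$ up to an error that vanishes as the library grows with $K$ fixed. For unrestricted schemes, the excess is in general determined only within a factor of two, and only for $N\ge3K/2$. We do not know whether schemes that are nonlinear in both phases can beat $Q(M)$ in the limit; our proof uses linearity only to obtain \eqref{key}. Lemma~\ref{semi} is informative only when $N$ is large compared with $K^2$. The exact trade-off on all of $[0,1]$ for general finite $K$ and $N$ remains open.

\end{document}
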